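\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\cE{{\cal E}}
\def\cD{{\cal D}}
\def\1{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Gaussian min-max problems and partial $\ell_1$ optimization -- the exact law of the solution in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{StoFin} determined, in every finite dimension, the probability that the partial $\ell_1$ fails to solve a Gaussian linear system. We determine the law of the vector that it returns when it fails. This follows from an exact form of the convex Gaussian min-max theorem that concerns solutions and holds for every event. Consider a convex-concave problem with a closed subdifferential graph and an i.i.d.\ Gaussian matrix $A\in\mR^{m\times n}$. We show that the law of its saddle point, restricted to points with both components nonzero, is the law of the saddle point of Gordon's auxiliary problem times an explicit weight. The weight requires two numbers of degrees of freedom to be equal. Probabilities of arbitrary Borel events therefore transfer from the auxiliary problem at the cost of a factor of order $\sqrt{m+n}$ (plus a logarithmic term), and this order cannot be improved in general. For regularized least squares the identity is an exact conditioning on an event whose probability does not depend on the penalty, provided that a minimizer with nonzero residual exists almost surely. The factor is then a constant wherever the training and prediction errors are comparable. For polyhedral penalties and nonzero residuals we deduce finite-sample confidence intervals for the prediction error, whose relative width vanishes as soon as the residual degrees of freedom diverge.

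\vspace*{0.25in} \noindent {\bf Index Terms: Finite dimensions; Gaussian min-max theorem; partial $\ell_1$; Lasso; linear systems of equations}.

\section{Introduction}
\label{sec:intro}

Let $A\in\mR^{m\times n}$ have i.i.d.\ standard normal entries, let $\tilde x\in\mR^n$ be sparse, and let $y=A\tilde x$. Given an estimate $\kappa\subset\{1,\dots,n\}$ of the support of $\tilde x$, one can try to recover $\tilde x$ by solving
\begin{equation}
\min\ \sum_{i\notin\kappa}|x_i|\qquad\mbox{subject to}\qquad Ax=y. \label{eq:hp}
\end{equation}
This is called the partial $\ell_1$ if $\kappa$ lies inside the support, and the hidden partial $\ell_1$ in general \cite{VasLu,StoTow}. Its phase transitions and large deviations are the subject of \cite{StoTow,StoLDP}. Its failure probability $p^{(hp)}_{err}$ for given finite dimensions is computed in \cite{StoFin} from the angles of a polyhedral cone.

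The motivation offered in \cite{StoFin} for (\ref{eq:hp}) is that a failed recovery usually still finds much of the support. The angles, however, only tell whether a failure occurs. They do not describe the output, and they do not apply to noisy systems. For such questions one normally turns to Gordon's comparison inequality, which replaces the matrix $A$ by two Gaussian vectors and becomes precise only as the dimensions grow. We show that this replacement can be made exactly, in every dimension, and for the solution itself.

\subsection{Primary and auxiliary problems -- definitions}
\label{sec:def}

We write $|\cdot|$ for the Euclidean norm, $\bar x=x/|x|$, $\varphi_d$ for the standard normal density on a $d$-dimensional space, and $\varphi=\varphi_1$. Let $X\subset\mR^n$ and $U\subset\mR^m$ be nonempty convex sets, and let $\psi:X\times U\to\mR$ be convex in $x$ and concave in $u$. With subdifferentials taken relative to $X$ and $U$, set
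\[
\Gamma=\{(x,u,p,q):\ p\in\partial_x\psi(x,u),\ q\in\partial_u(-\psi)(x,u)\}.
\]
Our only further assumption is that $\Gamma$ is closed. This holds if $X,U$ are closed and $\psi$ is continuous. It also holds if $\psi(x,u)=F(x)-\ell(u)$, where $F,\ell$ are closed proper convex functions with domains $X,U$.

Let $g\in\mR^n$ and $h\in\mR^m$ be independent standard normal vectors. The \emph{primary} and \emph{auxiliary} problems are
\begin{align}
&\min_{x\in X}\max_{u\in U}\quad u^TAx+\psi(x,u), \label{eq:P}\\
&\min_{x\in X}\max_{u\in U}\quad |x|\,h^Tu+|u|\,g^Tx+\psi(x,u). \label{eq:A}
\end{align}
A saddle point of (\ref{eq:P}) is \emph{nondegenerate} if $x\neq0$ and $u\neq0$. A saddle point of (\ref{eq:A}) is \emph{nondegenerate} if $x\neq0$, $u\neq0$, and
\[
a\triangleq h^T\bar u>0,\qquad c\triangleq-g^T\bar x>0.
\]
With these signs the objective of (\ref{eq:A}) is convex in the first variable at the given $u$ and concave in the second at the given $x$. Hence, in both problems, nondegenerate saddle points are characterized by their first order conditions, namely
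\begin{equation}
\omega_P\triangleq(x,u,-A^Tu,Ax)\in\Gamma,\qquad
\omega_A\triangleq\big(x,u,-|u|(g+a\bar x),\,|x|(h-c\bar u)\big)\in\Gamma. \label{eq:kkt}
\end{equation}
We will see that almost surely each problem has at most one nondegenerate saddle point. An event such as $\{\omega_P\in\cE\}$ always includes the requirement that this point exists.

Our main result, Theorem \ref{thm:main}, says that for every Borel set $\cE$
\[
P(\omega_P\in\cE)=\sqrt{2\pi}\;\mE\big[(a+c)\,\1\{I=J\}\,\1\{\omega_A\in\cE\}\big].
\]
Here $I$ and $J$ are integer random variables, read off from the Jacobian of the first order conditions of (\ref{eq:A}), which we call the degrees of freedom of $x$ and $u$. For the Lasso, $I$ is the number of nonzero coefficients or one less.

\subsection{Relation to earlier work}

The comparison of the optimal \emph{values} of (\ref{eq:P}) and (\ref{eq:A}) is due to Gordon \cite{Gordon}. Its asymptotic tightness under convexity was found by Stojnic \cite{StoLasso} and formulated as the convex Gaussian min-max theorem in \cite{TOH}. That theorem reaches the optimizers only through a gap in the objective. It therefore needs curvature, and it directly controls only properties that are stable under small Euclidean perturbations. The distributional results for the Lasso in \cite{MM,CMW} build on it, and \cite{BM} gives an alternative based on message passing. Our identity needs neither curvature nor stability of the event.

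Exact formulas in this area come from integral geometry \cite{AS,ALMT,StoFin}. The two methods are compared for cones in \cite{AL}, and the local kinematic formulas and contact measures of \cite{SW} are geometric relatives of our result. Our proof uses the Kac--Rice formula \cite{AW}, which was applied to convex empirical risks, at exponential accuracy, in \cite{AMS}. The joint density of a Lasso solution and its subgradient was studied for a fixed matrix in \cite{Zhou}. We also use Minty's parametrization of monotone sets \cite{Minty}, and an expansion of random skew-symmetric determinants in the manner of Godsil and Gutman \cite{GG}. We know of no earlier identity between the laws of the solutions of (\ref{eq:P}) and (\ref{eq:A}).

Section \ref{sec:gen} treats the general problem, Section \ref{sec:ls} regularized least squares, and Section \ref{sec:hp} the hidden partial $\ell_1$.

\section{General min-max problems -- finite dimensional analysis}
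\label{sec:gen}

We first parametrize a deterministic set that contains all possible solutions of both problems. We then compute the two densities on it. Each will be a Gaussian density times a determinant.

\subsection{The cone of candidate solutions}
\label{sec:cone}

Put $N=m+n$, $z=(x,u)$, $\zeta=(p,q)$, and $\omega=(z,\zeta)$. Define
\[
S_A=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad V_P(z)=S_Az,\qquad
V_A(z)=\big(|u|g+(h^Tu)\bar x,\ -|x|h-(g^Tx)\bar u\big).
\]
Conditions (\ref{eq:kkt}) say that $\omega\in\Gamma$ and $\zeta+V(z)=0$, with $V=V_P$ or $V=V_A$. Both fields are positively homogeneous of degree one and satisfy $z^TV(z)=0$. All nondegenerate solutions thus lie in
\[
\Gamma_0=\{\omega\in\Gamma:\ x\neq0,\ u\neq0,\ z^T\zeta=0\},
\]
and the equation $\zeta+V(z)=0$ depends only on the ray through $\omega$. Let $K=\{r\omega:r>0,\ \omega\in\Gamma_0\}$. This set is $\sigma$-compact.

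Adding the four subgradient inequalities at two points of $\Gamma$ gives
\begin{equation}
(z-z')^T(\zeta-\zeta')\geq0. \label{eq:mono}
\end{equation}
On $\Gamma_0$ this reads $z^T\zeta'+z'^T\zeta\leq0$, which remains true when the two points are multiplied by different positive numbers. So (\ref{eq:mono}) holds on all of $K$, and there
\[
|\omega-\omega'|\leq|(z+\zeta)-(z'+\zeta')|.
\]
Thus $K$ is a Lipschitz graph over a cone in $\mR^N$, however irregular $\psi$ may be.

A \emph{chart} is a Lipschitz map $\theta\mapsto\omega(\theta)$ from a bounded Borel subset of $\mR^{N-1}$ into $K$, on which $|x|$ and $|u|$ are bounded away from zero. Normalizing $|z+\zeta|=1$, we obtain countably many charts that together meet every ray of $K$ exactly once.

Extend a chart to a Lipschitz map on $\mR^{N-1}$. Almost every $\theta$ in its domain is a density point at which the extension is differentiable. At such a point let $T$ be the span of
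\begin{equation}
\partial_1\omega,\ \dots,\ \partial_{N-1}\omega,\ \omega. \label{eq:basis}
\end{equation}
Taking limits of secants in (\ref{eq:mono}) and in $z^T\zeta=0$, we find that every $(\dot z,\dot\zeta)\in T$ satisfies
\begin{equation}
\dot z^T\dot\zeta\geq0,\qquad z^T\dot\zeta+\zeta^T\dot z=0. \label{eq:tan}
\end{equation}
At almost every $\theta$ with $\dim T=N$, the space $T$ is the approximate tangent space of $K$ (see \cite[Section 3.2]{Fed}), so it does not depend on the chart.

\subsection{Counting solutions}

We need the Kac--Rice formula for fields that are only Lipschitz.

\begin{lemma}\label{lem:KR}
Let $B\subset\mR^d$ be Borel, let $Y$ be a standard normal vector, and let $H(\theta)=Q(\theta)Y+H_0(\theta)\in\mR^d$. Assume that $Q$ and $H_0$ are locally Lipschitz near $B$ and that $Q$ has rank $d$ on $B$. Denote the density of $H(\theta)$ by $p_\theta$. Then for every Borel $R\geq0$
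\[
\mE\sum_{\theta\in B:\,H(\theta)=0}R(\theta,Y)=\int_Bp_\theta(0)\,\mE\big[R(\theta,Y)\,|\det\partial_\theta H|\ \big|\ H(\theta)=0\big]\,d\theta.
\]
\end{lemma}
\begin{proof}
After splitting $B$ into countably many pieces and reordering coordinates, we may write $Q=[Q_1\ Q_2]$ and $Y=(Y_1,Y_2)$ with $Q_1$ invertible near $B$. Fix $Y_2$. Then $H(\theta)=0$ means $Y_1=\Psi(\theta)$, where $\Psi=-Q_1^{-1}(Q_2Y_2+H_0)$. By the area formula \cite[Section 3.2]{Fed}, the conditional expectation of the sum is $\int_BR\,\varphi_d(\Psi)|\det\Psi'|\,d\theta$. At a zero we have $\partial_\theta H=-Q_1\Psi'$. Also, $\varphi_d(\Psi)/|\det Q_1|$ is the conditional density of $H(\theta)$ at $0$ given $Y_2$. Averaging over $Y_2$ gives the claim.
\end{proof}

We apply the lemma on a chart, with $H$ the coordinate vector of $\zeta+V(z)$ in a local smooth orthonormal frame of $z^\perp$. At a zero the derivative of the frame does not contribute. So $\partial_\theta H$ is the map
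\begin{equation}
(\dot z,\dot\zeta)\mapsto\dot\zeta+M\dot z,\qquad M=V'(z), \label{eq:lin}
\end{equation}
applied to the first $N-1$ vectors of (\ref{eq:basis}). By homogeneity this map sends $\omega$ to $0$. Its determinant therefore vanishes if $\dim T<N$, and such points can be ignored. The integrand of Lemma \ref{lem:KR} with $R=1$ is bounded on each chart, as formula (\ref{eq:mu}) below shows. Hence, almost surely, only countably many rays solve either equation.

This implies uniqueness. Suppose that $(x,u)$ and $(x',u')$ are nondegenerate saddle points with $x\neq x'$ (the case $u\neq u'$ is symmetric). Saddle points of any function are interchangeable, so $(x',u)$ is one too. In (\ref{eq:P}), convexity shows that $(x'',u)$ is a saddle point for every $x''\in[x,x']$. In (\ref{eq:A}), both $x$ and $x'$ minimize the sum of a convex function and a positive multiple of the norm, so the norm is affine on $[x,x']$. The objective is then convex along this segment for every value of the second variable, and again every $(x'',u)$ is a saddle point. In both cases there are uncountably many solution rays, which has probability zero.

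\subsection{Gaussian densities}

Fix $\omega\in K$ and decompose
\[
A=A_0+G,\qquad A_0=\bar u\xi^T+\eta\bar x^T+w\,\bar u\bar x^T,
\]
where $\xi\perp x$, $\eta\perp u$, $Gx=0$, and $G^Tu=0$. Then $\xi,\eta,w,G$ are independent and standard normal in their respective spaces. In the auxiliary problem write
\[
g=\xi-c\bar x,\qquad h=\eta+a\bar u,\qquad w=a-c,
\]
where now $\xi,\eta,a,c$ are independent and standard normal. In both problems
\[
V(z)=S_{A_0}z=\big(|u|(\xi+w\bar x),\ -|x|(\eta+w\bar u)\big).
\]
This is a linear bijection from the triples $(\xi,\eta,w)$ onto $z^\perp$, with Jacobian $|u|^{n-1}|x|^{m-1}|z|$. So the equation $\zeta+V(z)=0$ fixes the same values of $\xi,\eta,w$, and of $S_0\triangleq S_{A_0}$, in both problems. From now on these letters denote those values, and we set
\begin{equation}
\mu(\theta)=\frac{\varphi_{n-1}(\xi)\,\varphi_{m-1}(\eta)}{|u|^{n-1}|x|^{m-1}|z|}. \label{eq:mu}
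\end{equation}
What remains random is $G$ in the primary problem and $c$ in the auxiliary one.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections of $\mR^N$ onto $x^\perp\times\{0\}$ and $\{0\}\times u^\perp$. Differentiating the two fields, and using $\bar ug^T+h\bar x^T=A_0$, we get
\begin{equation}
V_P'=S_0+S_G,\qquad V_A'=S_0+t_1\Pi_1+t_2\Pi_2,\qquad t_1=a\frac{|u|}{|x|},\quad t_2=c\frac{|x|}{|u|}. \label{eq:der}
\end{equation}
Note that $t_1t_2=ac$.

\subsection{Determinants}

\subsubsection{Removing the absolute value}

Let $Z$ and $\Xi$ be the $N\times N$ matrices whose columns are the $z$-parts and the $\zeta$-parts of the vectors (\ref{eq:basis}). If $M+M^T$ is positive definite, then $\Xi+MZ$ is invertible. Indeed, $\dot\zeta+M\dot z=0$ and (\ref{eq:tan}) give $\dot z^TM\dot z\leq0$, so $\dot z=\dot\zeta=0$. These matrices $M$ form a convex set, so $\det(\Xi+MZ)$ has one sign on it. By continuity,
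\[
\cD(M)\triangleq|z|^{-3}\,\big|\det\big(\Xi+(M+zz^T)Z\big)\big|
\]
agrees with a single polynomial on the set of $M$ with $M+M^T$ positive semidefinite.

For $t_1,t_2\geq0$, both matrices in (\ref{eq:der}) belong to that set, and both satisfy $Mz=-\zeta$ and $M^Tz=\zeta$. By (\ref{eq:tan}), the map (\ref{eq:lin}) then sends $T$ into $z^\perp$. Adding $zz^T$ to $M$ changes images only by multiples of $z$, and makes the image of $\omega$ equal to $|z|^2z$. Consequently
\[
|\det\partial_\theta H|=\cD(V'(z)).
\]
Treating $t_1,t_2\geq0$ as free variables, define numbers $D_{ij}=D_{ij}(\theta)$ by
\begin{equation}
\cD(S_0+t_1\Pi_1+t_2\Pi_2)=\sum_{i,j}D_{ij}\,t_1^it_2^j. \label{eq:poly}
\end{equation}

\subsubsection{Determining the expected determinant}

\begin{lemma}\label{lem:det}
All $D_{ij}$ are nonnegative, and $\mE\,\cD(S_0+S_G)=\sum_jj!\,D_{jj}$.
\end{lemma}
\begin{proof}
Use orthonormal bases of $\mR^n$ and $\mR^m$ that contain $\bar x$ and $\bar u$, so that $\Pi_1$ and $\Pi_2$ are diagonal. The function $\cD(S_0+\mbox{diag}(s_1,\dots,s_N))$ is a nonnegative polynomial on the positive orthant and is affine in each $s_l$. The coefficient of any of its monomials is nonnegative: set the other variables to zero and let those in the monomial tend to infinity. Each $D_{ij}$ is a sum of such coefficients.

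For the second claim it suffices to show that, for arbitrary square matrices $B$ and $Z$,
\[
\mE\det(B+S_GZ)=\sum_jj!\;[t_1^jt_2^j]\det\big(B+(t_1\Pi_1+t_2\Pi_2)Z\big),
\]
where the brackets extract a coefficient. Both sides are polynomials in $B$ and $Z$. We may therefore take $Z$ invertible and then, factoring it out, equal to the identity.

Expand $\det(B+S_G)$ as a signed sum of minors of $S_G$ times complementary minors of $B$. Every minor of $S_G$ is zero or, up to sign, a product of two minors of the $(m-1)\times(n-1)$ Gaussian matrix $G$. Distinct minors of $G$ share no monomial, so their product has mean zero. The two minors coincide exactly when the minor of $S_G$ is principal, with $j$ indices from the range of $\Pi_1$ and $j$ from the range of $\Pi_2$. It is then the square of a $j\times j$ Gaussian determinant, has mean $j!$, and enters with a plus sign. The sum of the corresponding complementary minors of $B$ is the coefficient of $t_1^jt_2^j$ in $\det(B+t_1\Pi_1+t_2\Pi_2)$.
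\end{proof}

\subsubsection{Degrees of freedom}
\label{sec:dof}

When (\ref{eq:A}) has a nondegenerate saddle point, we evaluate $D_{ij},t_1,t_2$ there and draw a pair of integers according to
\begin{equation}
P(I=i,J=j\mid g,h)=\frac{D_{ij}t_1^it_2^j}{\sum_{i',j'}D_{i'j'}t_1^{i'}t_2^{j'}}. \label{eq:IJ}
\end{equation}
By Lemma \ref{lem:KR}, the solution almost surely avoids any given null set of parameters, and the denominator is almost surely positive. The ratio depends on the chart only through $T$.

The following rule computes (\ref{eq:IJ}) directly from $\psi$. Suppose that a part of $\Gamma$ is a $C^1$ manifold of dimension $N$ on which $z^T\zeta$ has a nonvanishing differential. Then, on that part, \emph{the polynomial (\ref{eq:poly}) is proportional to the determinant of the map (\ref{eq:lin}), with $M=S_0+t_1\Pi_1+t_2\Pi_2$, on the tangent space of $\Gamma$.} To see this, use the hypersurface $\Gamma_0$ as a chart. Its $N-1$ tangent vectors are mapped into $z^\perp$. The image of one further tangent vector of $\Gamma$ has inner product $z^T\dot\zeta+\zeta^T\dot z\neq0$ with $z$, and this number does not involve $t_1,t_2$. For smooth $\psi$ the rule gives the Hessian determinant of the objective in (\ref{eq:A}), with the curvatures of the two norms treated as variables.

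\subsection{Comparing the two laws}

By Lemmas \ref{lem:KR} and \ref{lem:det}, the parameter $\theta$ of the primary solution has density
\begin{equation}
\mu(\theta)\,\varphi(w)\sum_jj!\,D_{jj}. \label{eq:densP}
\end{equation}
By Lemma \ref{lem:KR} and (\ref{eq:IJ}), the auxiliary quantities $(\theta,c,I,J)$ have joint density
\begin{equation}
\mu(\theta)\,\varphi(a)\varphi(c)\,D_{ij}t_1^it_2^j,\qquad a=c+w,\quad c>\max(0,-w). \label{eq:densA}
\end{equation}
Put $s=ac$. On the indicated range $s$ increases from $0$ to $\infty$, with $ds=(a+c)\,dc$, and $\sqrt{2\pi}\,\varphi(a)\varphi(c)=\varphi(w)e^{-s}$. Since $t_1t_2=s$,
\begin{equation}
\sqrt{2\pi}\int(a+c)\,\varphi(a)\varphi(c)\,(t_1t_2)^j\,dc=\varphi(w)\int_0^\infty s^je^{-s}\,ds=j!\,\varphi(w). \label{eq:gamma}
\end{equation}
We can now state the main result.

\begin{theorem}[Exact Gaussian min-max theorem -- finite dimensions]\label{thm:main}
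Let $m,n\geq1$, let $\psi$ be convex-concave with $\Gamma$ closed, and let $A,g,h$ have i.i.d.\ standard normal entries. Almost surely each of (\ref{eq:P}) and (\ref{eq:A}) has at most one nondegenerate saddle point. With $\omega_P,\omega_A$ as in (\ref{eq:kkt}) and $I,J$ as in (\ref{eq:IJ}), every Borel set $\cE\subset\mR^{2N}$ satisfies
\begin{equation}
P(\omega_P\in\cE)=\sqrt{2\pi}\;\mE\big[(a+c)\,\1\{I=J\}\,\1\{\omega_A\in\cE\}\big]. \label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Uniqueness was shown after Lemma \ref{lem:KR}. Both sides of (\ref{eq:main}) are finite measures carried by $\Gamma_0$, so it suffices to consider compact $\cE\subset\Gamma_0$. A problem has a solution in $\cE$ exactly when one of the rays that meet $\cE$ solves it. Multiply (\ref{eq:densA}) by $\sqrt{2\pi}(a+c)$, sum over $i=j$, and integrate over $c$. By (\ref{eq:gamma}) the result is (\ref{eq:densP}). Integrate over the parameters of those rays.
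\end{proof}

Upper bounds need no information about $I$ and $J$.

\begin{corollary}[Comparison of solutions]\label{cor:comp}
In the setting of Theorem \ref{thm:main}, let $\epsilon=P(\omega_A\in\cE)$. Then
\begin{equation}
P(\omega_P\in\cE)\leq\sqrt{2\pi}\;\epsilon\,\Big(\sqrt m+\sqrt n+2\sqrt{\log(1/\epsilon)}\Big), \label{eq:comp}
\end{equation}
where the right side is $0$ if $\epsilon=0$. Further, let ${\cal G}\subset\mR^{N}$ be $\sigma$-compact with Gaussian measure $1-\epsilon$. The same expression bounds the probability that $\omega_P$ exists and is not the auxiliary solution for any $(g,h)\in{\cal G}$.
\end{corollary}
\begin{proof}
We have $a+c\leq R\triangleq|g|+|h|$. This function is $\sqrt2$-Lipschitz and $\mE R\leq\sqrt m+\sqrt n$. Gaussian concentration gives $\mE e^{s(R-\mE R)}\leq e^{s^2}$. For an event $B$ of probability $\epsilon$, Jensen's inequality then gives $\mE[R\mid B]\leq\mE R+s+s^{-1}\log(1/\epsilon)$ for all $s>0$. Optimize over $s$ and use (\ref{eq:main}). For the second claim, let $\cE$ be the set of points that are not auxiliary solutions for any $(g,h)\in{\cal G}$, and take $B=\{(g,h)\notin{\cal G}\}$.
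\end{proof}

So one may impose on $(g,h)$ any property that fails with probability $o(N^{-1/2})$, such as bounds on all coordinates or on empirical distribution functions. Outside an event of vanishing probability, a nondegenerate primary solution is \emph{equal} to an auxiliary solution whose data have that property.

\section{Regularized least squares -- finite dimensional analysis}
\label{sec:ls}

Let $F$ be closed, proper and convex, let $\lambda\geq0$, and take $\psi(x,u)=F(x)-\lambda|u|^2/2$. The primary problem minimizes $F(x)+|Ax|^2/(2\lambda)$, or $F(x)$ subject to $Ax=0$ if $\lambda=0$. We record its nondegenerate solution as $\varpi_P=(x,v,\rho)$, where $v=-A^Tu$ and $\rho=|u|$.

Here $h$ can be replaced by an arbitrary constant $\gamma>0$. Consider the convex-concave problem
\begin{equation}
\min_x\max_{\rho\geq0}\quad\rho\,(\gamma|x|+g^Tx)+F(x)-\lambda\rho^2/2, \label{eq:red}
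\end{equation}
which does not involve $m$. We call its saddle point nondegenerate if $x\neq0$ and $\rho>0$, and record it as $\varpi_\gamma=(x,v,\rho)$ with $v=-\rho(g+\gamma\bar x)$.

\subsection{Determining the law}

Problem (\ref{eq:red}) is (\ref{eq:A}) with $m=1$, $u=\rho$, and $h$ frozen at $\gamma$. Take charts for $m=1$ and $u>0$. There $\Pi_2=0$, so the sign of $c$ plays no role and (\ref{eq:poly}) is a polynomial $b(t_1)=\sum_jb_jt_1^j$ with $b_j\geq0$. Let $\mu_1$ be the factor (\ref{eq:mu}) for $m=1$, and put
\[
w=\frac{\lambda\rho}{|x|},\qquad t_1=\frac{\gamma\rho}{|x|},\qquad t=\lambda t_1=\gamma w.
\]
Given $g$, draw $I$ with probabilities $b_jt_1^j/b(t_1)$. Lemma \ref{lem:KR} with $Y=g$ shows, as before, that there is almost surely at most one nondegenerate solution, and that $(\theta,I)$ has density
\begin{equation}
\mu_1(\theta)\,\varphi(\gamma-w)\,b_jt_1^j. \label{eq:densred}
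\end{equation}

For the primary problem with $m$ rows we use the charts $(\theta,\bar u)\mapsto(x,\rho\bar u,v,\lambda\rho\bar u)$, where $\bar u\in S^{m-1}$. Since $Ax=\lambda u$, we have $\eta=0$, and so $\mu=\mu_1(2\pi)^{-(m-1)/2}|x|^{1-m}$. A unit vector $e\perp\bar u$ gives the tangent vector $(0,\rho e,0,\lambda\rho e)$, which (\ref{eq:lin}) sends to $(0,(\lambda+t_2)\rho e)$. The other tangent vectors are mapped into $\mR^n\times\mR\bar u$ just as for $m=1$. Hence (\ref{eq:poly}) equals $\rho^{m-1}(\lambda+t_2)^{m-1}b(t_1)$. After integration over $\bar u$, (\ref{eq:densP}) becomes
\begin{equation}
\mu_1(\theta)\,\varphi(w)\,\frac{2\pi^{m/2}(m-1)!}{\Gamma(m/2)\,(2\pi)^{(m-1)/2}}\Big(\frac{\rho}{|x|}\Big)^{m-1}\sum_{j\leq m-1}\frac{\lambda^{m-1-j}\,b_j}{(m-1-j)!}. \label{eq:densm}
\end{equation}
(With a numerical argument, $\Gamma$ denotes the gamma function.) By the duplication formula, the constant in (\ref{eq:densm}) is $2^{(m+1)/2}\Gamma(\frac{m+1}2)$. Also
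\[
\varphi(w)=\varphi(\gamma-w)\,e^{\gamma^2/2-t},\qquad(\rho/|x|)^{m-1}\lambda^{m-1-j}=\gamma^{1-m}\,t_1^j\,t^{m-1-j}.
\]
The $j$-th term of (\ref{eq:densm}) is therefore (\ref{eq:densred}) multiplied by
\begin{equation}
C_m(\gamma)\,\frac{e^{-t}t^{m-1-j}}{(m-1-j)!},\qquad C_m(\gamma)\triangleq2^{\frac{m+1}2}\,\Gamma\Big(\frac{m+1}2\Big)\,\gamma^{1-m}e^{\gamma^2/2}. \label{eq:Cm}
\end{equation}

\begin{theorem}[Exact law of regularized least squares -- finite dimensions]\label{thm:ls}
Let $F$ be closed, proper and convex, $\lambda\geq0$, $\gamma>0$, and $m\geq1$. Given $g$ and $I$, let $\Lambda$ be Poisson with mean $t=\lambda\gamma\rho/|x|$. Then for every Borel set $\cE$
\begin{equation}
P(\varpi_P\in\cE)=C_m(\gamma)\;P(\varpi_\gamma\in\cE,\ I+\Lambda=m-1). \label{eq:ls}
\end{equation}
In particular, if the primary problem almost surely has a nondegenerate solution, its law is that of $\varpi_\gamma$ conditioned on $I+\Lambda=m-1$, and this event has probability $1/C_m(\gamma)$.
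\end{theorem}
\begin{proof}
Sum the product of (\ref{eq:densred}) and (\ref{eq:Cm}) over $j\leq m-1$, and integrate over the rays that meet $\cE$ as in Theorem \ref{thm:main}.
\end{proof}

\subsection{Determining $I$ for polyhedral penalties}
\label{sec:polyh}

If $F$ is polyhedral, the graph of $\partial F$ is a finite disjoint union of sets $C\times C'$. Here $C$ is a relatively open polyhedron whose affine hull is parallel to a subspace $L$, and the affine hull of the polyhedron $C'$ is parallel to $L^\perp$. Put $d=\dim L=n-\dim\partial F(x)$, and let a subscript $L$ denote projection onto $L$. The vector $v_L$ is constant on $C'$.

Assume that $\lambda>0$ or $v_L\neq0$. Then $x^Tv+\lambda\rho^2$ has a nonzero derivative in $(x,\rho)\in C\times(0,\infty)$. Its zeros with $v$ on the relative boundary of $C'$ thus have dimension at most $n-1$, and they give a null set of rays. Elsewhere the rule of Section \ref{sec:dof} applies, with $A_0=-v^T/\rho$. Eliminating $\dot v\in L^\perp$ and writing $\chi=1-|\bar x_L|^2$, we obtain
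\[
b(t_1)\ \propto\ \det\begin{bmatrix}t_1(\mbox{Id}_L-\bar x_L\bar x_L^T)&-v_L/\rho\\ v_L^T/\rho&\lambda\end{bmatrix}
=\lambda\chi\,t_1^d+\frac{\chi|v_L|^2+(\bar x_L^Tv_L)^2}{\rho^2}\,t_1^{d-1}.
\]
This makes Theorem \ref{thm:ls} explicit. In particular, almost surely,
\begin{equation}
I\in\{d-1,d\}\quad\mbox{if }\lambda>0,\qquad\qquad I=d-1\quad\mbox{if }\lambda=0\mbox{ and }v_L\neq0. \label{eq:Id}
\end{equation}

\subsection{Noisy linear systems}

Let $y=A\tilde x+\sigma\varepsilon$, where $\tilde x$ is any fixed vector, $\sigma\geq0$, and $\varepsilon$ is an independent standard normal vector. Let $\hat x$ minimize $\frac12|y-Ax|^2+f(x)$, with $f$ closed, proper and convex. Define
\[
r=y-A\hat x,\qquad\tau^2=|\hat x-\tilde x|^2+\sigma^2,\qquad t=\frac{\sqrt m\,|r|}{\tau},\qquad W=\frac{A^Tr}{|r|}+\frac{\sqrt m}{\tau}(\hat x-\tilde x).
\]
Thus $\tau^2$ is the prediction error on a new measurement, $t/m$ is the ratio of the root mean square training and prediction errors, and $W$ is a normalized debiased error. All events below include the requirement that $\hat x$ exists and $r\neq0$.

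\begin{theorem}[Debiased error and prediction error -- finite dimensions]\label{thm:reg}
Let $m,n\geq1$, and let $g$ be standard normal in $\mR^n$.

(i) For every closed proper convex $f$, every Borel $B\subset\mR^n$, and every $\delta>0$,
\[
P(W\in B)\leq2\sqrt{\pi m}\;P(g\in B),\qquad P(W\in B,\ t\geq\delta m)\leq\frac2{\sqrt\delta}\;P(g\in B).
\]

(ii) Let $f$ be polyhedral, $d=n-\dim\partial f(\hat x)$, and $\nu=m-d$. For every integer $l\geq1$ and every $\epsilon\in(0,1)$,
\[
P\Big(t\notin\big[(\nu-l)\,\epsilon^{1/l},\ (\nu+l)\,\epsilon^{-1/l}\big]\Big)\leq2\epsilon.
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:ls} in dimension $n+1$ with $\lambda=1$, $\gamma=\sqrt m$, the matrix $[A\ \varepsilon]$, and the variable $(x-\tilde x,-\sigma)$. The function $F$ equals $f(x)$ at such points and $+\infty$ elsewhere. Then $u=-r$, the variable has norm $\tau$, and $t$ is the Poisson mean.

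(i) The vector $W$ consists of the first $n$ coordinates of the function $v/\rho+\gamma\bar x$ of $\varpi_P$. At $\varpi_\gamma$ this function equals $-g$. The inequality $\Gamma(s+\frac12)\leq\sqrt{2\pi}(s/e)^s$ gives $C_m(\sqrt m)\leq2\sqrt{\pi m}$. Every point probability of a Poisson law with mean $t$ is at most $\min\{1,(2et)^{-1/2}\}$, see \cite[Appendix]{BHJ}. Both bounds now follow from (\ref{eq:ls}), since $\sqrt{2\pi/e}<2$.

(ii) Write $C_j=C_j(\sqrt m)$. The ratio $C_{j+1}/C_j$ is $m^{-1/2}$ times the mean norm of a standard normal vector in $\mR^{j+1}$, and this mean lies in $[\sqrt j,\sqrt{j+1}]$. Hence $C_j\geq C_m$ for all $j\geq1$. Problem (\ref{eq:red}) does not depend on the number of rows, so (\ref{eq:ls}) with $j$ rows gives
\begin{equation}
C_m\,P(I+\Lambda=j-1)\leq1\qquad\mbox{for every integer }j. \label{eq:allj}
\end{equation}
Let $\mE_*$ denote integration against $C_m\1\{I+\Lambda=m-1\}\,dP$. Under this measure $\varpi_\gamma$ has the law of $\varpi_P$. Shifting the Poisson variable and using (\ref{eq:allj}),
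\begin{align*}
\mE_*\frac{t^l}{(\Lambda+1)\cdots(\Lambda+l)}&\leq C_m\,P(I+\Lambda=m-1+l)\leq1,\\
\mE_*\frac{\Lambda(\Lambda-1)\cdots(\Lambda-l+1)}{t^l}&=C_m\,P(I+\Lambda=m-1-l)\leq1.
\end{align*}
By (\ref{eq:Id}), $\Lambda\in\{\nu-1,\nu\}$ under this measure. Therefore $\mE_*(t/(\nu+l))^l\leq1$ and $\mE_*((\nu-l)_+/t)^l\leq1$. Markov's inequality finishes the proof.
\end{proof}

For the Lasso, $d$ is the number of nonzero entries of $\hat x$. Since $r$ and $\nu$ are observed, (ii) is a confidence interval for $\tau$ that makes no assumption on $n$, $\tilde x$, or $\sigma$. Rows with an invertible covariance $\Sigma$ are covered by the substitution $x\mapsto\Sigma^{1/2}x$.

\subsection{Asymptotics}

\begin{corollary}\label{cor:asym}
Consider any sequence of the problems in Theorem \ref{thm:reg} with polyhedral penalties, such that $\hat x$ exists and $r\neq0$ with probability tending to one.

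(i) If $\nu\to\infty$ in probability, then $\sqrt m\,|r|/(\nu\tau)\to1$ in probability.

(ii) If $P(\nu\geq\delta m)\to1$ for a fixed $\delta>0$, and $m\to\infty$, then
\[
\Big\|\hat x+\frac{A^Tr}{\nu}-\tilde x\Big\|_\infty\leq\frac{|r|}{\nu}\Big(\sqrt{2\log n}+O_P(1)\Big).
\]
\end{corollary}
\begin{proof}
For (i), use Theorem \ref{thm:reg}(ii) with $\epsilon$ small and then $l$ large, both fixed. For (ii), the choice $l=\lceil\sqrt m\rceil$ gives $\nu/t=1+O_P(m^{-1/2})$. We have
\[
\frac{\nu}{|r|}\Big(\hat x+\frac{A^Tr}{\nu}-\tilde x\Big)=W+\sqrt m\Big(\frac\nu t-1\Big)\frac{\hat x-\tilde x}{\tau},
\]
and the last term has Euclidean norm $O_P(1)$. Also $t\geq\delta m/2$ with probability tending to one. Theorem \ref{thm:reg}(i) then gives $\|W\|_\infty\leq\sqrt{2\log n}+O_P(1)$.
\end{proof}

The estimate in (i) is generalized cross-validation, analyzed in \cite{BEM,MM,Bellec} mainly for $\nu$ proportional to $m$. The condition $\nu\to\infty$ cannot be dropped, since for ordinary least squares $|r|^2/\sigma^2$ is a chi-square variable with $\nu$ degrees of freedom, independent of $\tau$. The debiased estimator in (ii) goes back to \cite{JM}. It is analyzed on average over coordinates in \cite{MM,CMW} and along a fixed direction in \cite{BZ}. Part (ii) controls all coordinates at once, with the leading constant of a maximum of $n$ independent normal variables, and without sparsity or strong convexity.

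\section{Hidden partial $\ell_1$ -- finite dimensional analysis}
\label{sec:hp}

We return to (\ref{eq:hp}). Fix $\kappa$ with $|\kappa|<m$, and fix $\tilde x$ with a nonzero entry outside $\kappa$. Put $f(x)=\sum_{i\notin\kappa}|x_i|$, and apply Section \ref{sec:ls} with $\lambda=0$ and $F=f(\tilde x+\cdot)$. After changing the sign of $g$, (\ref{eq:red}) is the Lagrangian form of
\begin{equation}
\min\ \sum_{i\notin\kappa}|x_i|\qquad\mbox{subject to}\qquad\gamma|x-\tilde x|\leq g^T(x-\tilde x). \label{eq:hpaux}
\end{equation}

Almost surely $y$ is not in the span of the columns of $A$ indexed by $\kappa$. The linear program (\ref{eq:hp}) then has a positive value, so its multiplier $u$ is nonzero. Every minimizer other than $\tilde x$ is therefore nondegenerate. The set of minimizers is convex, so the minimizer $\hat x$ is almost surely unique.

In (\ref{eq:hpaux}), only $\tilde x$ is feasible if $|g|<\gamma$, and Slater's condition holds if $|g|>\gamma$. In the latter case a minimizer $x\neq\tilde x$ with $f(x)>0$ has a multiplier $\rho$. This multiplier is positive, because the unconstrained minimum of $f$ is zero. So such minimizers are exactly the nondegenerate solutions with $f(x)>0$. For them, $L$ is the coordinate subspace indexed by $\kappa\cup\mbox{supp}(x)$, and $v_L\neq0$. By (\ref{eq:Id}), $I=|\kappa\cup\mbox{supp}(x)|-1$. Finally, $\Lambda=0$.

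\begin{theorem}[Exact law of the output of the hidden partial $\ell_1$ -- finite dimensions]\label{thm:hp}
Let $A\in\mR^{m\times n}$ have i.i.d.\ standard normal entries. Let $\kappa$ and $\tilde x$ be fixed, with $|\kappa|<m$ and $\mbox{\rm supp}(\tilde x)\not\subset\kappa$, and let $\hat x$ solve (\ref{eq:hp}). Then for every $\gamma>0$ and every Borel set $\cE\subset\mR^n\setminus\{\tilde x\}$,
\begin{equation}
P(\hat x\in\cE)=C_m(\gamma)\;P\big(\mbox{(\ref{eq:hpaux}) has a minimizer }x\in\cE\mbox{ with }|\kappa\cup\mbox{\rm supp}(x)|=m\big). \label{eq:hplaw}
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:ls} to the event that $x\in\cE$ and $f(x)>0$, and use the identifications above.
\end{proof}

The minimizer in (\ref{eq:hplaw}) has a simple form. By the first order conditions, it is obtained from $\tilde x+sg$ by soft thresholding the entries outside $\kappa$ at level $s/\rho$, where $s=|x-\tilde x|/\gamma$. Taking $\cE=\mR^n\setminus\{\tilde x\}$ expresses the probability $p^{(hp)}_{err}$ of \cite{StoFin}, for all $m>|\kappa|$ at once, through the support size of this one vector. Other choices of $\cE$ give the law of the error, and the law of the number of true support locations found by a failed run.

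Theorem \ref{thm:hp} also shows that the order of the factor in (\ref{eq:comp}) is optimal. Take $\kappa=\emptyset$, $n=2m$, and $\tilde x$ with no zero entry. The unique minimizer $\hat x$ has at most $m$ nonzero entries, so it differs from $\tilde x$, and by (\ref{eq:hplaw}) it almost surely has exactly $m$. The nondegenerate solutions of (\ref{eq:A}) are those of (\ref{eq:red}) with $\gamma=|h|$. The same event therefore has auxiliary probability $\mE[1/C_m(|h|)]$. For $m\geq2$ this is at most $1/(2\sqrt{\pi(m-1)})$, by Stirling's bound at the minimizing value $\gamma^2=m-1$.

\subsection{Worked examples}

We check the constants in two cases that can be computed by hand.

First take $n=2$, $m=1$, $\kappa=\emptyset$, and $\tilde x=e_1$. Recovery fails when $|A_{12}|>|A_{11}|$, which has probability $1/2$. With probability $e^{-\gamma^2/2}$ we have $|g|>\gamma$, and the feasible set of (\ref{eq:hpaux}) is then a uniformly rotated wedge with apex $e_1$. It has a minimizer other than $e_1$ with exactly one nonzero entry when it misses the direction $-e_1$ and one of its edges is within $\pi/4$ of that direction. Each edge contributes probability $1/8$. Since $C_1(\gamma)=2e^{\gamma^2/2}$, the right side of (\ref{eq:hplaw}) is $1/2$ for every $\gamma$.

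Next take ordinary least squares with one unknown, $m=2$, and $\sigma=\lambda=1$. In (\ref{eq:red}) the variable is $(x,-1)$. Put $s=(\gamma^2-g_1^2)^{1/2}$. The solution is nondegenerate when $|g_1|<\gamma$ and $g_2<s$, and then $I=1$ and $t=s(s-g_2)$. Hence
\[
P(I+\Lambda=1)=\int_{-\gamma}^{\gamma}\varphi(g_1)\,\frac{e^{-s^2/2}}2\,dg_1=\frac{\gamma e^{-\gamma^2/2}}{\sqrt{2\pi}}=\frac1{C_2(\gamma)},
\]
as Theorem \ref{thm:ls} requires.

\section{Conclusion}

For nondegenerate saddle points, Gordon's auxiliary problem determines the law of the primary solution exactly and in every dimension. The two laws differ by the weight $\sqrt{2\pi}(a+c)\1\{I=J\}$. This extends the finite dimensional analysis of \cite{StoFin} from the probability of failure to the law of the output, and from the partial $\ell_1$ to general convex losses and penalties, with or without noise. It also lets one transfer statements about supports or single coordinates from the auxiliary problem without a stability argument.

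Two restrictions should be kept in mind. The identity is specific to Gaussian matrices. Also, $\psi$, and hence $\kappa$, must be chosen independently of $A$. Theorem \ref{thm:hp} gives the law of any support estimate computed from the output of one run of (\ref{eq:hp}). It does not give the success probability of a second run that uses this estimate with the same matrix.

\end{document}
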